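\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Online ICA: Recovering All Components in Small Memory\\ via Unstable Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent for independent component analysis (ICA) keeps one vector in memory, but it finds only one of the $d$ components. Restarting it repeats the expensive escape from the unstable equilibria, and deflation needs memory $d^2$. We show that both costs can be avoided. For every budget $d\le S\le d^2$ we give a one-pass algorithm with $\tO(S)$ bits of memory that writes out all $d$ components with angular error $\ep$ after $\tO\big(d^3(d+\ep^{-2})/(S\kappa^2)\big)$ samples, where $\kappa$ is the order of the excess kurtoses. The data need not be whitened, and the kurtoses may differ in size and sign. With nearly linear memory the whole matrix costs $\tO(d^3)$ samples, whereas the earlier guarantee was $\tO(d^4)$ for a single column. We also prove a lower bound for all algorithms with $S$ bits, valid for fixed source laws and any number of passes. The two bounds agree up to logarithms, at every memory budget, whenever $\ep\le d^{-1/2}$. The main idea is to use unstable equilibria as storage. Each one encodes a whole set of components in a single vector, and it can be split in two at a cost proportional to the size of that set.
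\end{abstract}

\section{Introduction}\label{sec:intro}

Online methods for nonconvex learning are attractive because they need little memory. Their theory usually ends when the iterate reaches one local minimum. In problems such as independent component analysis (ICA), however, each local minimum is only one column of the unknown matrix, and all $d$ columns are wanted. In this paper we determine how many samples it takes to estimate all of them accurately under a given memory budget.

Our starting point is the work of Li, Wang and Liu \cite{LWL} on stochastic gradient descent (SGD) for tensorial ICA. They divide the trajectory into an escape from an unstable equilibrium, a deterministic traverse and a local convergence, and they find that the escape dominates in high dimension. For complete recovery they propose about $d\log d$ independent runs, as in the coupon collector problem. Every run then pays for a new escape. With the finite-sample bound of Li and Jordan \cite{LJ}, which asks for $\tO(d^4)$ samples per run, the total is $\tO(d^5)$. The standard alternatives are deflation and simultaneous estimation \cite{AGHKT,GHJY}. Both keep a $d\times d$ matrix, so the advantage in memory is lost.

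We show that the cost of escape can be shared among all the components. In the model of \cite{LWL}, the equilibria are the normalized signed sums of subsets of the components. Contracting the cumulant tensor twice with such a sum gives a multiple of the projector onto the span of that subset. An unstable equilibrium therefore represents, with only $d$ numbers, a subspace that would otherwise take up to $d^2$ numbers to store. The data stream itself applies the projector. Our algorithm moves from equilibrium to equilibrium in three phases.
\begin{enumerate}[label=(\roman*)]
\item It first converges \emph{to} an equilibrium supported on all $d$ components. There it amplifies a few random perturbations, whose signs give each component a binary address.
\item It then traverses the tree of addresses depth first, splitting each equilibrium into two with smaller supports. Only one path of the tree is in memory. A split costs samples in proportion to the size of the support, so a whole level costs no more than the root.
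\item Each leaf lies close to a single component, and it is refined locally and written out.
\end{enumerate}
Using $d\times r$ matrices in place of vectors divides the cost of every phase by $r$. Table~\ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Memory & Samples for all $d$ components\\
\midrule
Restarted SGD \cite{LWL,LJ} & $d$ & $d^5+d^2/\ep^2$\\
Batch estimator \cite{AY} & at least $d^2$ & $d^2+d/\ep^2$\\
Theorem~\ref{thm:upper} (one pass) & any $S\in[d,d^2]$ & $d^4/S+d^3/(S\ep^2)$\\
Theorem~\ref{thm:lower} (every algorithm) & any $S\in[d,d^2]$ & at least $d^3/(S\ep^2)$\\
\bottomrule
\end{tabular}
\caption{Complete recovery with angular error $\ep$, for fixed sources and up to logarithms.}
\label{tab}
\end{table}

\noindent\textbf{More related work.}
High-dimensional limits of online ICA are known for one non-Gaussian direction \cite{WL} and for a fixed number of them \cite{GDD}. For one such direction, plain SGD needs about $d^3$ samples and a smoothed version needs about $d^2$ \cite{BGJ,RBG}. Auddy and Yuan \cite{AY} establish the minimax rate $\sqrt{d/N}$ for the full matrix and attain it with an efficient batch estimator once $N\gtrsim d^2$. Memory lower bounds for learning and testing \cite{Raz,DH,GHPS} concern answers that fit in memory. In particular, Dudeja and Hsu \cite{DH} treat one non-Gaussian direction whose signal vanishes with $d$.

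The closest algorithmic idea is due to Vempala and Xiao \cite{VX}, who split the components recursively at a spectral gap. Their method stores each group as an explicit subspace, which takes memory $d^2$. Contracting the cumulant tensor with a matrix goes back to Cardoso and Souloumiac \cite{CS}, and the benefit of lifting a tensor problem to more parameters is known from \cite{RM,DH}. Our third phase is the usual cubic fixed-point iteration \cite{HO,AGHKT}. Our lower bound adapts to statistical estimation the argument of Borodin and Cook \cite{BC}, which Abrahamson \cite{Abr} applied to matrix computations.

\medskip\noindent\textbf{Our contribution.}
We introduce the representation of subspaces by equilibria and a way to split them from a stream at amortized cost. With linear memory this lowers the known cost of complete recovery from $d^5$ to $d^3$, without whitening or equal kurtoses. With memory of the size of the answer it attains the batch rate of \cite{AY} in one pass. A lower bound shows that, for $\ep\le d^{-1/2}$, the algorithm is optimal up to logarithms at every budget between these two.

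\section{Background}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The samples are independent copies of $X\in\R^d$, where $d\ge2$.

\begin{assumption}\label{ass:model}
We have $X=AY$ with $A=(a_1,\dots,a_d)\in\R^{d\times d}$. For known $B,\rho,K\ge1$ and $\kappa\in(0,1]$:
\begin{enumerate}[label=(\roman*),nosep]
\item the $Y_i$ are independent, with mean $0$, variance $1$ and $\E e^{tY_i}\le e^{B^2t^2/2}$ for all $t$;
\item the excess kurtoses $\kappa_i=\E Y_i^4-3$ satisfy $\kappa\le|\kappa_i|\le\rho\kappa$;
\item the singular values of $A$ lie in $[1/K,1]$.
\end{enumerate}
\end{assumption}

The setting of \cite{LWL} has $K=1$ and a common kurtosis, and $\kappa$ plays the role of the tensor gap there.

An \emph{$S$-bit streaming algorithm} has a state in $\{0,1\}^S$. At each step it reads one sample, may append vectors to a write-only output, and updates its state. These actions are measurable functions of the time, the state, the sample and an independent random seed. The algorithm \emph{recovers the model with error $\ep$} if it writes exactly $d$ unit vectors $\wt w_1,\dots,\wt w_d$ and, for some permutation $\pi$,
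\begin{equation}\label{eq:goal}
\sin\angle\big(A^\top\wt w_j,\,e_{\pi(j)}\big)\le\ep,\qquad j=1,\dots,d.
\end{equation}
This says that at most a fraction $\ep^2$ of the variance of $\wt w_j^\top X$ comes from the wrong sources. For orthogonal $A$, the angle in \eqref{eq:goal} is the angle between $\wt w_j$ and $a_{\pi(j)}$.

Our algorithm stores $d\times r$ matrices, called \emph{blocks}. As in \cite{LWL}, we analyze it in source coordinates. A stored block carries a tilde, as in $\wt U$, and $U=A^\top\wt U$ is the same block in source coordinates, with rows $U_i\in\R^r$. The algorithm does not know $U$, but it can form linear combinations of blocks and compute $U^\top Y=\wt U^\top X$. Note that $\|U\|_F\le\|\wt U\|_F\le K\|U\|_F$.

Put $\tau_i=\kappa_i/(\rho\kappa)$, so that $1/\rho\le|\tau_i|\le1$, and define
\begin{equation}\label{eq:product}
D(U,V)=\diag\big(\tau_i\langle U_i,V_i\rangle\big)_{i\le d},\qquad [U,V,W]=D(U,V)\,W.
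\end{equation}
The matrix $D(U,V)$ is a contraction of the cumulant tensor, and it has a simple unbiased estimator.

\begin{lemma}\label{lem:kernel}
Let $Y'$ be an independent copy of $Y$, let $P=(UV^\top+VU^\top)/2$, and set
\[
H=(Y^\top PY-Y'^\top PY')\,YY^\top-2\,(Y^\top PY')\,YY'^\top .
\]
Then $\E H=\rho\kappa\,D(U,V)$.
\end{lemma}

To see the role of equilibria, take $r=1$ and $\tau_i\equiv1$. The stationary points of $\sum_iv_i^4$ on the sphere are the normalizations of $u=\sum_{i\in I}\pm e_i$. Under gradient ascent they are unstable unless $|I|=1$. For such a vector, $D(u,u)$ is the coordinate projector onto $I$.

\begin{remark}
Restarts become even more expensive when the kurtoses differ. Let $K=1$, $\kappa_1=\kappa$ and $\kappa_i=\rho\kappa$ for $i>1$. The population gradient flow preserves the order of the numbers $\kappa_iv_i^2$. It can reach $\pm e_1$ only if initially $v_1^2\ge\rho\max_{i>1}v_i^2$, which has probability $d^{-\rho+o(1)}$ under a uniform start. In our bounds $\rho$ affects only the constants.
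\end{remark}

\section{The Memory--Sample Tradeoff}\label{sec:main}

The letters $C,c$ denote positive constants that depend only on $B,\rho,K$. Let
\[
L=2\big\lceil C_0\log\big(2d/(\kappa\ep)\big)\big\rceil ,
\]
where $C_0=C_0(B,\rho,K)$ is large compared with all the other constants. The notation $\tO$ and $\wt\Theta$ hides a factor of at most $L^{100}$.

\begin{theorem}\label{thm:upper}
Let $d\le S\le d^2$ and $0<\ep<1$. There is a one-pass streaming algorithm with at most $L^{10}S$ bits of memory that, under Assumption~\ref{ass:model}, recovers the model with error $\ep$ with probability at least $1-d^{-2}$. It reads
\begin{equation}\label{eq:upper}
N=\tO\left(\frac{d^4}{S\kappa^2}+\frac{d^3}{S\kappa^2\ep^2}\right)
\end{equation}
samples and performs $\tO(SN)$ arithmetic operations.
\end{theorem}

The lower bound holds separately for each source law in the following class. It applies even when the law is known and the data are white.

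\begin{assumption}\label{ass:smooth}
The law $\mu$ has mean $0$, variance $1$ and a density proportional to $e^{-y^2/2-v(y)}$, where $v\in C^2(\R)$ and $|v''|\le\lambda$ for some $\lambda>0$. It satisfies the logarithmic Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le2B^2\,\E_\mu (f')^2$.
\end{assumption}

The last condition holds with $B^2=1/(1-\lambda)$ if $\lambda<1$, and with some finite $B$ if $v$ is bounded. It implies the sub-Gaussian bound in Assumption~\ref{ass:model}(i). See \cite{Led} for these facts.

\begin{theorem}\label{thm:lower}
Let the sources be i.i.d.\ with a law $\mu$ satisfying Assumption~\ref{ass:smooth}. There are $c=c(B)>0$ and an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $d\le S\le d^2$ and $\ep\le c/(1+\lambda)$. If an $S$-bit streaming algorithm recovers the model with error $\ep$ with probability at least $1/2$ for every orthogonal $A$, then its number of steps satisfies
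\[
N\ge \frac{c\,d^3}{S\lambda^2\ep^2}.
\]
This remains true if samples are read repeatedly, in any order fixed in advance, and $N$ counts all the reads.
\end{theorem}

When $\ep\le d^{-1/2}$, the second term of \eqref{eq:upper} dominates. This is the accuracy at which the squared errors of all the columns sum to at most one. The two theorems then match, up to logarithms, for every fixed law in Assumption~\ref{ass:smooth} with nonzero excess kurtosis. The dependence on the tensor gap is also sharp.

\begin{corollary}\label{cor}
Let $B\ge\sqrt2$, let $\kappa$ be at most a small absolute constant, and let $d$ be large. For $\ep\le d^{-1/2}$ and $dL^{10}\le S\le d^2$, the least number of samples with which an $S$-bit streaming algorithm recovers every model in Assumption~\ref{ass:model} with error $\ep$ and probability $2/3$ is
\[
\wt\Theta\left(\frac{d^3}{S\kappa^2\ep^2}\right).
\]
\end{corollary}

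\section{Computing with Equilibria}\label{sec:tools}

From now on $r$ is the power of four with $LS/d\le r<4LS/d$. In particular $L\le r\le4Ld$. We say that an event holds \emph{with high probability} if it fails with probability at most $e^{-cL}$. Since $C_0$ is large, this property survives a union bound over $d^{10}L^{100}$ events.

\subsection{Applying an Implicit Projector}

All access to the data goes through the following procedure. It evaluates \eqref{eq:product} without forming a $d\times d$ matrix.

\begin{proposition}\label{prop:oracle}
Let $1\le M\le e^L$ and $e^{-L}\le\delta\le1$. Let $U,V,W$ be given blocks with $\|UV^\top\|_F\le M$ and $\|D(U,V)\|\le L$. From at most $L^{18}dM^2/(\kappa\delta)^2$ fresh samples one can compute the block
\[
\big(D(U,V)+\Xi\big)W ,
\]
where $\Xi$ is a random $d\times d$ matrix. For any fixed $a,b\in\R^d$, with probability at least $1-e^{-L}$,
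\begin{equation}\label{eq:small}
\|\Xi\|\le\delta,\qquad |a^\top\Xi b|\le\delta d^{-1/2}|a|\,|b| .
\end{equation}
The procedure stores $O(1)$ blocks and takes $O(dr)$ operations per sample. The same statement holds for blocks of width one.
\end{proposition}

We refer to one use of this procedure as a \emph{call}. Taking $a=e_i$ and letting $b$ run over the columns of $W$ gives the row bound
\begin{equation}\label{eq:row}
|(\Xi W)_i|\le\delta\,\|W\|_F/\sqrt d,\qquad i=1,\dots,d .
\end{equation}
For each call we use \eqref{eq:small} for at most $d(r+1)$ pairs $(a,b)$, all determined before the call starts. The call is \emph{accurate} if these inequalities hold. Our proofs verify the hypotheses of each call assuming that the earlier calls were accurate, and there are at most $dL^{10}$ calls. A union bound over the first inaccurate call then shows that all of them are accurate with high probability.

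\subsection{Splitting an Equilibrium}

Let $\theta=L^{-3}$. Consider the piecewise linear function that equals $\theta/2$ on $[-1,\theta]$ and $1-\theta/2$ on $[2\theta,1]$. By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-1,1]$ is within $C\Lambda/n$ of a polynomial of degree $n$. Hence there is a polynomial $h$ of degree at most $L^7$ with
\begin{equation}\label{eq:h}
0\le h\le1\ \text{ on }[-1,1],\qquad h\le\theta\ \text{ on }[-1,\theta],\qquad h\ge1-\theta\ \text{ on }[2\theta,1].
\end{equation}
We use $h$ to separate the rows of a block $W$ by the signs of the entries of $D(W,V)$.

\begin{proposition}\label{prop:split}
Let $D=D(W,V)$ satisfy $\|D\|\le1$, and let $\|WV^\top\|_F\le M$. At most $L^7$ accurate calls with parameters $M$ and $\delta=L^{-30}$ produce two blocks
\[
W^{\pm}=h(\pm D)\,W+E^\pm,\qquad |E_i^\pm|\le L^{-8}\|W\|_F/\sqrt d\quad\text{for all }i .
\]
\end{proposition}

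Suppose that $W$ is close to an equilibrium supported on $m$ components and that $\|V\|^2\le Cd/r$. Then $\|WV^\top\|_F^2\le Cmd/r$, so the split takes $\tO(md^2/(r\kappa^2))$ samples. Because this is linear in $m$, splitting all the sets of a partition costs no more than splitting the full set once.

\section{Phase Analysis}\label{sec:phase}

The algorithm runs $L$ independent rounds, each made of the three phases below. Every bracket is evaluated by a call. Phases I and II use $\delta=L^{-30}$. A \emph{Gaussian block} is a stored block with i.i.d.\ $N(0,1/r)$ entries.

\paragraph{Phase I (A full-support equilibrium and its addresses).}
All calls use $M=L^2d/\sqrt r$. Start from $\wt U=G/2$ for a Gaussian block $G$, and repeat $L$ times the Newton--Schulz type step
\begin{equation}\label{eq:root}
U\leftarrow\tfrac14\big(5U-[U,U,[U,U,U]]\big).
\end{equation}
This drives every diagonal entry of $D(U,U)$ to $\pm1$. Next compute $U'=[U,U,U]$. For each $\ell=1,\dots,L$, start from a new Gaussian block $\wt V=G^\ell$ and repeat $\log_4r$ times
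\begin{equation}\label{eq:amplify}
V\leftarrow V+[U,V,U'] .
\end{equation}
Store $V^\ell=V/L$. The entries of $D(U,V)$ start at order $r^{-1/2}$, and each step \eqref{eq:amplify} doubles them.

Define $g_i^\ell=\sqrt r\,\tau_i\langle U_i,(A^\top G^\ell)_i\rangle$. The \emph{address} of the index $i$ is the string of signs of $g_i^1,\dots,g_i^L$. We call $i$ \emph{clear} if $|g_i^\ell|\ge3L^{-2}$ for all $\ell$.

\begin{proposition}\label{prop:I}
Phase I reads $\tO(d^3/(r\kappa^2))$ samples. With high probability, for all $i$ and $\ell$:
\begin{enumerate}[label=(\roman*),nosep]
\item $0.9\le|U_i|\le C$, \ $|V_i^\ell|\le CL^{-1/2}$ and $\|V^\ell\|\le C\sqrt{d/r}$;
\item $|g_i^\ell|\le\sqrt L$ and $|D(U,V^\ell)_{ii}-g_i^\ell/L|\le L^{-7}$;
\item no two addresses agree in their first $L/2$ signs.
\end{enumerate}
Moreover, each fixed index is clear with probability at least $1/2$.
\end{proposition}

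\paragraph{Phase II (Traverse of the tree).}
Explore depth first a binary tree of blocks with root $U$. A node $W$ at depth $\ell<L$ is split by Proposition~\ref{prop:split}, with
\[
V=V^{\ell+1},\qquad M=L\,\|\wt W\|_F\sqrt{d/r}.
\]
A child is discarded if its stored block has Frobenius norm below $1/2$. At a retained node $W$ of depth $L$, draw $L$ standard Gaussian vectors $\gamma\in\R^r$ and select the longest of the vectors $\wt W\gamma$. Its normalization $\wt w$ is a \emph{candidate}.

\begin{proposition}\label{prop:II}
Assume (i)--(iii) of Proposition~\ref{prop:I}. With high probability, Phase II reads $\tO(d^3/(r\kappa^2))$ samples and produces at most $Cd$ candidates. Each candidate satisfies $\tan\angle(w,\pm e_i)\le L^{-2}$ for some index $i$, and every clear index occurs in this way.
\end{proposition}

\paragraph{Phase III (Refinement and output).}
Candidates are collected in a buffer. When the buffer holds $r$ of them, or the traverse ends, we pause and repeat $L$ times
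\begin{equation}\label{eq:power}
w\leftarrow[w,w,w],\qquad \wt w\leftarrow\wt w/|\wt w|,
\end{equation}
with $M=1$ and $\delta=\ep L^{-3}$. All candidates in the buffer use the same samples. The buffer is then emptied.

Duplicates are removed with a Johnson--Lindenstrauss sketch. One matrix $\Phi\in\R^{L\times d}$ with i.i.d.\ $N(0,1/L)$ entries serves for all rounds. We write a refined candidate $\wt w$ if
\[
\min_\pm|\Phi\wt w\pm\Phi\wt w'|\ge1/(2K)
\]
for every vector $\wt w'$ written earlier. Only the sketches of the written vectors are kept.

\begin{proposition}\label{prop:III}
Assume the conclusion of Proposition~\ref{prop:II} in every round. Phase III reads $\tO(d^2/(r\kappa^2\ep^2))$ samples in total. With high probability it writes exactly one vector for each index that has a candidate, and each written vector has error at most $\ep$.
\end{proposition}

Theorem~\ref{thm:upper} follows by combining the three phases; see Appendix~\ref{app:main}.

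\section{Summary and discussions}

Unstable equilibria allow a streaming algorithm to save its progress in very little space. With $\tO(S)$ bits of memory, the costs for all $d$ components together are as follows.
\begin{itemize}[nosep]
\item[] Phase I: $\tO\big(d^4/(S\kappa^2)\big)$ samples.
\item[] Phase II: $\tO\big(d^4/(S\kappa^2)\big)$ samples.
\item[] Phase III: $\tO\big(d^3/(S\kappa^2\ep^2)\big)$ samples.
\end{itemize}
The proof of Theorem~\ref{thm:lower} relies only on mixing matrices close to the identity. Hence, for $\ep\le d^{-1/2}$, solving the global nonconvex problem costs no more, up to logarithms, than any algorithm must spend from a warm start.

Some questions remain. For $\ep\gg d^{-1/2}$ we do not prove that the search term $d^4/S$ is necessary. Our logarithmic factors are large, and we have not tried to optimize them. It would also be interesting to carry out the traverse with a single SGD trajectory.

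\appendix

\section{Detailed Proofs in Sections \ref{sec:setting} and \ref{sec:tools}}

\subsection{Proof of Lemma \ref{lem:kernel}}
\begin{proof}
The sources are independent and standardized, so
\[
\E\big[(Y^\top PY)YY^\top\big]=\tr(P)I+2P+\diag(\kappa_iP_{ii}).
\]
Also $\E[(Y'^\top PY')YY^\top]=\tr(P)I$ and $\E[(Y^\top PY')YY'^\top]=P$. The claim follows because $P_{ii}=\langle U_i,V_i\rangle$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:oracle}}
We use three standard inequalities. Here $p\ge2$, and a bar denotes the average of $n$ i.i.d.\ copies.
\begin{itemize}[nosep]
\item Hanson--Wright \cite{Ver}: a centered quadratic form with matrix $Q$ in independent centered $B$-sub-Gaussian variables has $L^p$ norm at most $Cp\|Q\|_F$.
\item Marcinkiewicz--Zygmund: $\|\bar\xi-\E\xi\|_{L^p}\le C\sqrt{p/n}\,\|\xi\|_{L^p}$ for a real random variable $\xi$.
\item Matrix Bernstein \cite{Tro}: if a $d\times d$ matrix has $\|H\|\le T$ and $\|\E HH^\top\|,\|\E H^\top H\|\le\sigma^2$, then $\|\bar H-\E H\|\le C(\sigma\sqrt{u/n}+Tu/n)$ with probability at least $1-2de^{-u}$.
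\end{itemize}

\begin{proof}
Put $\eta=\delta/L^4$ and $n=\lceil L^7dM^2/(\kappa\eta)^2\rceil$. Then $\log n\le CL$.

\emph{Step 1: the cumulant.}
Let $\bar H$ be the average of $n$ copies of the matrix $H$ in Lemma~\ref{lem:kernel}. Since $\|P\|_F\le M$, the two scalar coefficients in $H$ have $L^p$ norm at most $CpM$. For unit vectors $a,b$, H\"older's inequality gives
\[
\|a^\top Hb\|_{L^p}\le Cp^2M,\qquad \big\|\,\|H\|\,\big\|_{L^p}\le Cp^2Md,\qquad \E|Ha|^2+\E|H^\top a|^2\le CM^2d .
\]
Apply the first bound with $p=2L$ and use Markov's inequality. With probability at least $1-e^{-2L}$,
\[
|a^\top(\bar H-\E H)b|\le CL^{5/2}M/\sqrt n\le\kappa\eta/\sqrt d .
\]

By the second bound, $\|H\|$ exceeds $T=L^3Md$ with probability at most $\exp(-cL^{3/2})$. Truncation at $T$ therefore changes none of the $n$ terms, except with probability $e^{-2L}$. By Cauchy--Schwarz it changes the mean by at most $\kappa\eta/2$. Matrix Bernstein, with $u=3L$ and $\sigma^2=CM^2d$, bounds the deviation of the truncated average by $CL^{-3}\kappa\eta$.

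It follows that
\[
\widehat D:=\bar H/(\rho\kappa)=D(U,V)+\Xi_0 ,
\]
where $\Xi_0$ satisfies \eqref{eq:small} with $\eta$ in place of $\delta$, with probability at least $1-3e^{-2L}$. The matrix $YY^\top$ obeys the same three moment bounds. So the same conclusion holds for $\Delta=\overline{YY^\top}-I$.

\emph{Step 2: implicit whitening.}
The matrix $AHW$ is a combination of $X(\wt W^\top X)^\top$ and $X(\wt W^\top X')^\top$. Its coefficients are computed from $\wt U^\top X$, $\wt V^\top X$, $\wt U^\top X'$ and $\wt V^\top X'$. We can thus accumulate $F=A\widehat DW$ with $O(dr)$ operations per sample.

It remains to solve $AA^\top\wt Z=F$. Let $J=L^2$ and $\wt Z_0=0$, and run the Richardson iteration
\begin{equation}\label{eq:rich}
\wt Z_{k+1}=\wt Z_k-\overline{X(X^\top\wt Z_k)}+F,\qquad 0\le k<J,
\end{equation}
with $n$ fresh samples in each step. The output is $\wt Z_J$. In total we read $(J+2)n\le L^{18}dM^2/(\kappa\delta)^2$ samples.

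Let $\Gamma=A^\top A$, and let $\Delta_k$ be the matrix $\Delta$ of step $k$. In source coordinates $Z_k=Q_k\widehat DW$, where $Q_0=0$ and
\[
Q_{k+1}-I=(I-\Gamma)(Q_k-I)-\Gamma\Delta_kQ_k .
\]
Consequently
\begin{equation}\label{eq:duhamel}
Q_k-I=-(I-\Gamma)^k-\sum_{j<k}(I-\Gamma)^{k-1-j}\,\Gamma\Delta_jQ_j .
\end{equation}
We have $\|\Gamma\|\le1$ and $\|I-\Gamma\|\le1-K^{-2}$, so $\|(I-\Gamma)^J\|\le\eta/\sqrt d$. If all $\|\Delta_j\|\le\eta$, then \eqref{eq:duhamel} and $3J\eta\le1$ give $\|Q_k\|\le3$ by induction.

The error matrix is $\Xi=(Q_J-I)\widehat D+\Xi_0$, and $\|\widehat D\|\le L+1$. In the expansion of $a^\top\Xi b$, the matrix $\Delta_j$ stands between a deterministic vector and $Q_j\widehat Db$, which is independent of $\Delta_j$. Step 1 therefore applies to every term. Both inequalities in \eqref{eq:small} follow with the constant
\[
(1+3J)(L+1)\eta+\eta\le\delta .
\]
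The failure probability is at most $3(J+1)e^{-2L}\le e^{-L}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:split}}
\begin{proof}
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ they satisfy $|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$. Write $h=\sum_{j\le L^7}b_j\mathsf T_j$. Since $|h|\le1$, we have $|b_j|\le2$. Compute
\[
Z_0=W,\qquad Z_1=[W,V,Z_0],\qquad Z_{j+1}=2[W,V,Z_j]-Z_{j-1},
\]
and accumulate $W^\pm=\sum_j(\pm1)^jb_jZ_j$. This needs $O(1)$ blocks.

Let $E_m$ be the error made in computing $Z_{m+1}$. By \eqref{eq:row}, its rows have norm at most $2\delta\|Z_m\|_F/\sqrt d$. Solving the recurrence gives
\[
Z_j=\mathsf T_j(D)W+\sum_{m<j}\mathsf U_{j-1-m}(D)E_m .
\]
Suppose that $\|Z_m\|_F\le2\|W\|_F$ for all $m<j$. Since $D$ is diagonal, each row of the last sum has norm at most $4L^{14}\delta\|W\|_F/\sqrt d$. In particular $\|Z_j\|_F\le2\|W\|_F$, which closes the induction. Summing over $j$ gives
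\[
|E_i^\pm|\le8L^{21}\delta\,\|W\|_F/\sqrt d\le L^{-8}\|W\|_F/\sqrt d .\qedhere
\]
\end{proof}

\section{Detailed Proofs in Section \ref{sec:phase}}

\subsection{Proof of Proposition \ref{prop:I}}
\begin{proof}
Phase I makes at most $2L^2$ calls with $M^2=L^4d^2/r$, which gives the sample bound.

For a Gaussian block $G$, row $i$ of $A^\top G$ has law $N(0,|a_i|^2I_r/r)$. Recall that $L\le r\le4Ld$. Standard Gaussian estimates \cite{Ver} show that, with high probability, all our Gaussian blocks satisfy
\[
\frac1{2K^2}\le|(A^\top G)_i|^2\le2,\qquad \|A^\top G\|\le C\big(1+\sqrt{d/r}\big)\le C\sqrt{Ld/r}.
\]

\emph{The equilibrium.}
Put $x_i=|\tau_i|\,|U_i|^2$ and $x_*=1/(8\rho K^2)$. Initially $x_*\le x_i\le1/2$. We show by induction that, throughout \eqref{eq:root},
\begin{equation}\label{eq:inv}
x_*\le x_i\le1+C\delta,\qquad \|U\|\le C\sqrt{Ld/r}.
\end{equation}
These bounds imply $c\le|U_i|\le C$ and $\|UU^\top\|_F\le\|U\|_F\|U\|\le M$, so the next calls are legitimate.

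One step multiplies row $i$ by $(5-x_i^2)/4$ and adds an error $E$. By \eqref{eq:small} and \eqref{eq:row}, $|E_i|\le C\delta$ and $\|E\|\le C\delta\|U\|$. Hence the new value of $x_i$ is
\[
x_i'=\varphi(x_i)+O(\delta),\qquad \varphi(x)=x(5-x^2)^2/16 .
\]
On $[0,2]$ the function $\varphi$ has its maximum at $1$, with $\varphi(1)=1$ and $\varphi'(1)=0$. On $[0,1]$,
\[
\varphi(x)-x=x(1-x^2)(9-x^2)/16\ge x(1-x)/2 .
\]
Therefore $x_i'\le1+C\delta$ and
\[
|1-x_i'|\le(1-x_*/2)\,|1-x_i|+C\delta .
\]
This preserves the first part of \eqref{eq:inv}. After $L$ steps it gives $x_i=1+O(\delta)$, and so $|U_i|\ge0.9$.

In each step, $|U_i|$ changes by its multiplier times a factor $1+O(\delta)$, and it stays in $[c,C]$. The product of the multipliers of one row over any interval of steps is thus at most $C$. Unrolling the iteration, the $k$-th iterate satisfies
\[
\|U^{(k)}\|\le C\|U^{(0)}\|+CL\delta\max_{j<k}\|U^{(j)}\| .
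\]
Since $CL\delta\le1/2$, the second part of \eqref{eq:inv} follows.

The block $U'$ has rows $\tau_i|U_i|^2U_i+O(\delta)$. Hence
\[
p_i:=\tau_i\langle U_i,U_i'\rangle=1+O(\delta),\qquad |U_i'|\le C,\qquad \|U'\|\le C\sqrt{Ld/r}.
\]

\emph{The addresses.}
Condition on $U$. The vectors $g^1,\dots,g^L$ are then i.i.d.\ centered Gaussian, with covariances
\[
\E\,g_i^\ell g_j^\ell=\tau_i\tau_j\langle a_i,a_j\rangle\langle U_i,U_j\rangle .
\]
The variances lie in $[c,2]$. So all $|g_i^\ell|\le\sqrt L$ with high probability, and a fixed index fails to be clear with probability at most $L\cdot CL^{-2}\le1/4$.

For $i\ne j$, Assumption~\ref{ass:model}(iii) gives $\big|a_i/|a_i|\pm a_j/|a_j|\big|^2\ge2K^{-2}$. The correlation of $g_i^\ell$ and $g_j^\ell$ is therefore at most $1-K^{-2}$ in absolute value. Their signs differ with probability at least $\pi^{-1}\arccos(1-K^{-2})\ge c$, independently over $\ell$. A union bound over pairs proves (iii).

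\emph{The amplification.}
Fix $\ell$ and put $k=\log_4r\le L$. Let $z_i^{(j)}=D(U,V)_{ii}$ after $j$ steps of \eqref{eq:amplify}. Then $z_i^{(0)}=2^{-k}g_i^\ell$, and
\[
z_i^{(j+1)}=(1+p_i)\,z_i^{(j)}+\tau_i\,e_i^\top\Xi\,(U'U_i).
\]
Apply \eqref{eq:small} with $a=e_i$ and $b=U'U_i\in\R^d$. The last term is at most
\[
\delta d^{-1/2}\|U'\|\,|U_i|\le C\delta\sqrt{L/r}=C\delta\sqrt L\,2^{-k}.
\]
It follows that
\[
z_i^{(j)}=2^{j-k}\big(g_i^\ell+O(L^{3/2}\delta)\big),\qquad 0\le j\le k .
\]
In particular $\sum_j\max_i|z_i^{(j)}|\le C\sqrt L$. Each step adds $(\diag(z^{(j)})+\Xi)U'$ to $V$. Thus at all times $|V_i|\le C\sqrt L$ and $\|V\|\le CL\sqrt{d/r}$. These bounds also give $\|UV^\top\|_F\le M$ and $\|D(U,V)\|\le L$ for the next call. Taking $j=k$ and dividing by $L$ completes (i) and (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:II}}
\begin{proof}
For a node $W$, let $\omega_i$ be the product of the multipliers $h(\pm D_{ii})$ along the path from the root to $W$.

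\emph{Two invariants.}
We claim that at depth $\ell$ all $\omega_i$ lie in $[0,1]$, and
\begin{equation}\label{eq:mass}
\sum_{W\text{ at depth }\ell}\|W\|_F^2\le(1+1/L)^\ell\,\|U\|_F^2\le Cd,\qquad |W_i-\omega_iU_i|\le\ell L^{-7}.
\end{equation}
This is true at the root. Suppose that it holds at depth $\ell$, and let $W$ be a retained node there. By Proposition~\ref{prop:I}, the matrix $D=D(W,V^{\ell+1})$ satisfies
\begin{equation}\label{eq:profile}
|D_{ii}-\omega_i\,g_i^{\ell+1}/L|\le L^{-6}.
\end{equation}
Hence $\|D\|\le1$. Also $\|W(V^{\ell+1})^\top\|_F\le\|W\|_F\|V^{\ell+1}\|\le M$. We have $M\ge1$ because $\|\wt W\|_F\ge1/2$ and $r\le4Ld$, and $M\le e^L$ by \eqref{eq:mass}. So Proposition~\ref{prop:split} applies.

Its row errors are at most $CL^{-8}\le L^{-7}$, which gives the second invariant at depth $\ell+1$. By \eqref{eq:h}, $h(x)^2+h(-x)^2\le1+\theta^2$. Therefore
\[
\|W^+\|_F^2+\|W^-\|_F^2\le\big(\sqrt{1+\theta^2}+\sqrt2L^{-8}\big)^2\|W\|_F^2\le(1+1/L)\|W\|_F^2 ,
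\]
which gives the first.

\emph{The cost.}
A retained node has $\|W\|_F\ge1/(2K)$. By \eqref{eq:mass} there are at most $Cd$ retained nodes at each depth, and the sum of $M^2$ over the whole tree is at most $CL^3d^2/r$. Each node makes at most $L^7$ calls. By Proposition~\ref{prop:oracle}, the number of samples is at most $L^{89}d^3/(r\kappa^2)$.

\emph{Each leaf isolates one index.}
Say that $i$ \emph{belongs} to a node if the signs along the path to that node form a prefix of the address of $i$. Suppose that $i$ does not belong to the child $W^s$, where $s=\pm$. We claim that $h(sD_{ii})\le\theta$. If the first disagreement occurs at this step, then \eqref{eq:profile} gives $sD_{ii}\le L^{-6}\le\theta$. If it occurred earlier, then $\omega_i\le\theta$, and so $|D_{ii}|\le\theta L^{-1/2}+L^{-6}\le\theta$. In both cases the claim follows from \eqref{eq:h}.

Let $\nu(W)$ be the Frobenius norm of the rows that do not belong to $W$. We have shown that
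\[
\nu(W^s)\le(\theta+L^{-8})\|W\|_F\le2\theta\|W\|_F .
\]
At depth $L/2$ or more, at most one index belongs to a node, so $\|W\|_F\le C+\nu(W)$. Iterating over the last $L/2$ levels, every node of depth $L$ satisfies
\[
\nu(W)\le C\theta+(2\theta)^{L/2}C\sqrt d\le C\theta .
\]
If such a node is retained, then exactly one index $i$ belongs to it, and $|W_i|\ge1/(4K)$.

With high probability, one of the $L$ Gaussian vectors has $|\langle W_i,\gamma\rangle|\ge|W_i|/2$. The selected vector then satisfies
\[
|W\gamma|\ge|\wt W\gamma|/K\ge|W_i|/(2K)\ge c .
\]
Also with high probability, for all $L$ vectors the part of $W\gamma$ outside coordinate $i$ has norm at most $C\sqrt L\,\nu(W)\le CL^{-5/2}$. Hence the candidate has $\tan\angle(w,\pm e_i)\le L^{-2}$.

\emph{Clear indices survive.}
Follow the address of a clear index $i$. As long as $\omega_i\ge0.9$, \eqref{eq:profile} gives $sD_{ii}\ge2.7\theta-L^{-6}\ge2\theta$, so the next multiplier is at least $1-\theta$. By induction $\omega_i\ge(1-\theta)^L\ge0.9$ along the whole path. Thus
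\[
\|\wt W\|_F\ge|W_i|\ge0.81-L^{-6}>1/2 ,
\]
and no node on this path is discarded.
\end{proof}

\subsection{Proof of Proposition \ref{prop:III}}
\begin{proof}
A round processes at most $Cd/r+1\le CLd/r$ buffers. Each buffer reads at most $L^{25}d/(\kappa\ep)^2$ samples. This gives the sample bound. Sharing samples within a buffer does not affect the union bound over calls.

Let $t=\tan\angle(w,\pm e_i)\le L^{-2}$. Since $|\wt w|=1$, we have $1/K\le|w|\le1$ and $|w_i|\ge1/(2K)$. After one call, coordinate $i$ has absolute value at least $|w_i|^3/\rho-\delta\ge c$. The other coordinates have total norm at most $t^3+\delta$. The new tangent is therefore at most
\[
C(t^3+\delta)\le t/e+C\ep L^{-3}\le L^{-2}.
\]
After $L$ steps, $t\le e^{-L}+C\ep L^{-3}\le\ep L^{-2}$.

A refined candidate with index $i$ is thus within $CL^{-2}$ of $\pm f_i$, where $f_i=A^{-\top}e_i/|A^{-\top}e_i|$. Assumption~\ref{ass:model}(iii) gives $|f_i\pm f_j|\ge\sqrt2/K$ for $i\ne j$. So $\min_\pm|\wt w\pm\wt w'|$ is at most $CL^{-2}$ for two candidates with the same index, and at least $1/K$ otherwise.

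There are at most $CLd$ candidates, and they are independent of $\Phi$. By the chi-square tail bound, with high probability $\Phi$ preserves all the norms $|\wt w\pm\wt w'|$ up to a factor of two. The test then accepts exactly the first candidate of each index.
\end{proof}

\section{Detailed Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
The rounds are independent. By Proposition~\ref{prop:I}, with probability at least $1-d2^{-L}$ every index is clear in some round. Propositions~\ref{prop:II} and~\ref{prop:III} then give \eqref{eq:goal}. The total failure probability is $e^{-cL}\le d^{-2}$. Adding the sample bounds and using $r\ge S/d$ gives \eqref{eq:upper}. We stop the algorithm if it would exceed its sample or memory budget, which does not happen on the events above.

At any time the memory holds the $L$ blocks $V^\ell$, at most two blocks for each level of the tree, $O(1)$ working blocks and the buffer. It also holds $\Phi$, at most $d$ sketches and the coefficients of $h$. This is $O(Ldr+L^7)$ numbers. Each sample takes $O(dr)$ operations, and the remaining work is of lower order.

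It remains to account for finite precision. Keep $L^2$ bits after the binary point, and round the samples and Gaussian draws in the same way. With high probability all samples have norm at most $L\sqrt d$, and all stored numbers are at most $e^{CL}$. A call consists of at most $e^{CL}$ operations. These accumulate sums of products of boundedly many factors and run the $L^2$ steps \eqref{eq:rich}. In source coordinates, each of those steps multiplies an earlier error by a matrix of norm at most $1+\eta$.

Rounding therefore changes the output of a call by at most $e^{CL}2^{-L^2}$ in Frobenius norm. The same bound holds for the operations between calls. Every error tolerance in the proofs of Propositions~\ref{prop:split}--\ref{prop:III} is at least $e^{-CL}$ and can be doubled without changing the argument, so these errors are absorbed. The memory is $O(L^3dr+L^9)\le L^{10}S$ bits.
\end{proof}

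\subsection{Proof of Theorem \ref{thm:lower}}
Let $p_A$ be the density of $AY$. We need the following estimate, which is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:renyi}
Under Assumption~\ref{ass:smooth}, if $A,A'$ are orthogonal and $\|A-A'\|\le1/(4B^2\lambda)$, then
\[
\int p_A^2/p_{A'}\le\exp\big(16B^4\lambda^2\|A-A'\|_F^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\alpha=8\ep/\sqrt d$. Let $\Omega$ be skew-symmetric, with i.i.d.\ uniform entries $\pm\alpha$ above the diagonal, and let $A=e^\Omega$. For an absolute constant $C_1$, the event
\[
\mathcal G=\{\|\Omega\|\le C_1\ep\}
\]
has probability at least $0.9$ \cite[Theorem 4.4.5]{Ver}. By averaging, fix a seed for which the algorithm succeeds with probability at least $1/2$ under this prior. Set
\[
n=\big\lfloor d/(2^{17}B^4\lambda^2\ep^2)\big\rfloor ,
\]
which is positive when $c$ is small.

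\emph{Step 1: $n$ samples rarely locate $k$ columns.}
Let $k\le d/2$, and let $\wt w_1,\dots,\wt w_k$ be unit vectors that are functions of $n$ samples. Fix distinct indices $j_1,\dots,j_k$, forming a set $I$. Let $\mathcal S_\Omega$ be the set of sample sequences for which $\sin\angle(\wt w_m,a_{j_m})\le\ep$ for all $m$.

Obtain $\Omega^0$ from $\Omega$ by setting to zero the entries between $I$ and its complement, and let $A^0=e^{\Omega^0}$. On skew-symmetric matrices the exponential is $1$-Lipschitz in both matrix norms. So on $\mathcal G$,
\[
\|A-A^0\|\le\|\Omega-\Omega^0\|\le\|\Omega\|\le C_1\ep,\qquad \|A-A^0\|_F^2\le2kd\alpha^2=128k\ep^2 .
\]
Write $P_A$ for the law of $n$ samples. On $\mathcal G$, Cauchy--Schwarz and Lemma~\ref{lem:renyi} give
\begin{equation}\label{eq:change}
P_A(\mathcal S_\Omega)\le P_{A^0}(\mathcal S_\Omega)^{1/2}\,e^{kd/128}.
\end{equation}

On $\mathcal G$, Taylor's formula gives $|a_j-e_j-\Omega e_j|\le\frac12|\Omega^2e_j|\le4C_1\ep^2\le\ep/2$. If $\mathcal S_\Omega$ also occurs, then $|\pm\wt w_m-a_{j_m}|\le\sqrt2\,\ep$ for one choice of sign. Hence
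\[
\sum_{i\notin I}\big(\pm(\wt w_m)_i-\Omega_{ij_m}\big)^2\le4\ep^2=d\alpha^2/16 .
\]
So the signs of $\pm\wt w_m$ predict the $d-k$ entries $\Omega_{ij_m}$, $i\notin I$, with at most $d/16\le(d-k)/8$ mistakes.

When the samples are drawn from $A^0$, they are independent of all these entries. By Hoeffding's inequality and independence across the $k$ columns,
\[
\E\big[1_{\mathcal G}\,P_{A^0}(\mathcal S_\Omega)\big]\le\big(2e^{-9d/64}\big)^k .
\]
Combine this with \eqref{eq:change} and Jensen's inequality, and sum over the at most $d^k$ choices of indices. For $d\ge d_0$, the probability that $\mathcal G$ holds and the $k$ vectors are $\ep$-accurate for some $k$ distinct columns is at most
\begin{equation}\label{eq:direct}
d^k\,2^{k/2}e^{-kd/16}\le e^{-kd/20}.
\end{equation}

\emph{Step 2: windows.}
Let $k=\lceil20S/d\rceil$, and suppose first that $k\le d/2$. Assume that $N\le n\lfloor d/k\rfloor$. Cut the run into at most $\lfloor d/k\rfloor$ windows of at most $n$ steps. In a successful run, some window writes at least $k$ vectors, and they are accurate for distinct columns.

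Fix a window and a starting state. The first $k$ vectors written in that window, completed arbitrarily if there are fewer, are functions of at most $n$ samples. Apply \eqref{eq:direct} and take a union bound over all windows and all $2^S$ states. The success probability is at most
\[
0.1+d\,2^Se^{-kd/20}\le0.1+d\,(2/e)^S<1/2 ,
\]
a contradiction. The union bound does not require the actual starting state to be independent of the samples in the window. It therefore covers repeated reads as well. We conclude that $N>n\lfloor d/k\rfloor\ge cd^3/(S\lambda^2\ep^2)$.

If instead $k>d/2$, then $S\ge d^2/80$. Applying \eqref{eq:direct} to the first output vector alone, from the fixed initial state, shows that $N>n$. This again gives the stated bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $S/L^{10}$ in place of $S$.

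For the lower bound, let $\phi$ be the standard normal density. Fix an even, smooth, compactly supported function $\chi$ with
\[
\int\chi\phi=\int y^2\chi\phi=0,\qquad \int y^4\chi\phi=1 .
\]
It exists because $1,y^2,y^4$ are linearly independent. For small $\kappa$, the density $\phi\,(1+\kappa\chi)$ has mean $0$, variance $1$ and excess kurtosis $\kappa$. The function $v=-\log(1+\kappa\chi)$ satisfies $|v''|\le C_2\kappa\le1/2$ for an absolute constant $C_2$. So Assumption~\ref{ass:smooth} holds with $\lambda=C_2\kappa$ and $B=\sqrt2$, and Assumption~\ref{ass:model} holds for every orthogonal $A$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Proof of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:renyi}}
\begin{proof}
Let $R=A'^\top A$ and $F(y)=\sum_iv((Ry)_i)-\sum_iv(y_i)$. Then $F(Y)=\log(p_A/p_{A'})(AY)$, so
\[
\int p_A^2/p_{A'}=\E e^{F(Y)},\qquad \E e^{-F(Y)}=1 .
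\]
The logarithmic Sobolev inequality tensorizes. By Bobkov and G\"otze \cite{BG}, it implies $\E e^{f-\E f}\le\E e^{B^2|\nabla f|^2}$ for every integrable $C^1$ function $f$ of $Y$. Applying this to $F$ and to $-F$ gives
\begin{equation}\label{eq:BG}
\E e^{F}=\E e^{F-\E F}\cdot\E e^{-(F-\E F)}\le\big(\E e^{B^2|\nabla F|^2}\big)^2 .
\end{equation}

Let $v'$ act entrywise. Then $\nabla F(Y)=R^\top\big(v'(RY)-v'(Y)\big)+(R-I)^\top v'(Y)$, and so
\[
|\nabla F(Y)|^2\le2\lambda^2|(R-I)Y|^2+2|(R-I)^\top v'(Y)|^2 .
\]
Integration by parts gives $\E v'(Y_i)=-\E Y_i=0$. Let $Z$ be either $Y$ or $v'(Y)/\lambda$. Its coordinates are independent, centered, $1$-Lipschitz functions of the sources. By Herbst's argument \cite{Led}, $\E e^{\langle u,Z\rangle}\le e^{B^2|u|^2/2}$ for all $u$.

Let $\gamma$ be an independent standard Gaussian vector. For a matrix $Q$ with $B\|Q\|\le1/2$,
\[
\E e^{|QZ|^2}=\E e^{\sqrt2\langle\gamma,QZ\rangle}\le\E e^{B^2|Q^\top\gamma|^2}=\det\big(I-2B^2QQ^\top\big)^{-1/2}\le e^{2B^2\|Q\|_F^2}.
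\]
Use this with $Q=2B\lambda(R-I)$ and with its transpose. By Cauchy--Schwarz,
\[
\E e^{B^2|\nabla F|^2}\le\exp\big(8B^4\lambda^2\|R-I\|_F^2\big).
\]
Since $\|R-I\|_F=\|A-A'\|_F$, the lemma follows from \eqref{eq:BG}.
\end{proof}

\end{document}
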